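# Mixed Monotonic Programming Needs Representations of Size $2^{\Omega(n)}$ or $\eta^{-\Omega(n)}$ Iterations, Even for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mixed monotonic programming (MMP) maximizes a function by branch-and-bound, using bounds from a representation of the objective that is assembled with monotonicity-preserving rules. Tighter representations save iterations, so one might hope that a moderately larger formula removes most of the branching, at least for easy problems. We show that this can fail for every formula of subexponential size. For an explicit concave piecewise linear objective in $n$ variables, every representation with at most $2^{n/144}$ operations needs $\Omega(\eta^{-n/144})$ iterations to reach the tolerance $\eta$ under some constraint $\mathbf 0\le x\le P$. The operations may be arbitrary monotonic functions of two arguments. The bound holds for all selection and subdivision rules, with or without reduction. In contrast, a representation with $n2^n$ operations needs only $O(n\log(n/\eta))$ iterations. The lower bound carries over, with half the exponent of $\eta$, to least squares and to energy efficiency maximization in a multicarrier uplink. It requires no complexity assumption.

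## I. Introduction

Globally optimal resource allocations are often computed by branch-and-bound (BB) methods that exploit monotonicity [1], [2]. The MMP framework of Matthiesen, Hellings, Jorswieck, and Utschick [1] uses a function $F(x,y)$ that is nondecreasing in $x$, nonincreasing in $y$, and equal to the objective for $x=y$. The value $F(s,r)$ then bounds the objective on the box $[r,s]$. Such representations are assembled from sums, minima, maxima, products, and monotonic compositions.

An objective has many representations, and the experiments in [1] show that the choice can change the run time by orders of magnitude. A tightest representation always exists [3], [4], but evaluating it amounts to solving the problem. The discussion in [1, Sec. V-A] notes that tighter bounds can be more expensive and leaves the best choice open. This suggests a quantitative question: *how many iterations can be saved by spending more operations on the representation?* NP-hardness says nothing about this question for convex problems, where one might expect a suitable formula of polynomial size to make MMP fast.

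Existing analyses of BB methods fix the bounding technique. This applies to work on convergence orders and the cluster effect [5]–[7], to iteration bounds for monotonic optimization [8], and to lower bounds on BB trees for integer programs [9], [10]. For interval analysis of ReLU networks, exact bounds are known to be impossible in general [11], but this is a statement about one particular set of operations.

Lower bounds that hold for all formulas come from circuit complexity. The formulas considered here are the monotone real circuits of Pudlák [12] and Haken and Cook [13]; see also [14]. They have been used to bound BB trees in [10]. Monotone circuit bounds are also known to limit constraint propagation [15] and hazard-free computation [16], and to apply to systems of linear equations [17]. These works treat discrete inputs, and their size bounds have the form $\exp(n^c)$ with $c<1$. They give no iteration count that grows as the tolerance tends to zero.

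In this paper, we obtain exponents that are linear in the number of variables for both the size and the iteration count. The model is defined in Section II and the lower bound is proved in Section III. Its overall structure, which finds a bottleneck operation for each input, follows [13]. The new step uses the continuous domain: a Ramsey argument attaches a single chain of variable sets to each operation, however irregular that operation is. Section IV applies the result to three problems that convex optimization solves efficiently and gives a matching representation of exponential size for one of them.

*Notation:* We write $[m]=\{1,\dots,m\}$, and $u_I$ for the restriction of a vector $u$ to $I\subseteq[m]$. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. For a function $g(x,y)$ and a box $\mathcal M=[r,s]$, we abbreviate $g(\mathcal M)=g(s,r)$ and $g(x)=g(x,x)$.

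## II. Mixed Monotonic Schemes

Let $f$ be continuous on $\mathcal M_0=[0,1]^n$. For a budget vector $P\in\mathcal M_0$, consider
$$\max_{\mathbf 0\le x\le P} f(x).\tag{P}$$
A function $F(x,y)$ is *mixed monotonic* (MM) if it is nondecreasing in $x$ and nonincreasing in $y$. Then $F(\mathcal M')\le F(\mathcal M)$ whenever $\mathcal M'\subseteq\mathcal M$. A continuous MM function with $F(x,x)=f(x)$ on $\mathcal M_0$ is an *MMP representation* of $f$. As in the power control examples of [1], one representation serves all budgets. It may depend on $f$ in any way.

**Definition 1.** A *scheme of size $S$* on a box is a sequence of real functions $g_1,\dots,g_S$ of two points $x,y$ of that box, with $g_j=\varphi_j(h_j,h_j')$. Each operand $h_j,h_j'$ is an earlier member of the sequence or an *input*, i.e., some $x_i$, some $-y_i$, or a constant. Each $\varphi_j$ is nondecreasing on the set of argument pairs that occur. The scheme *computes* $g_S$.

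Every $g_j$ is MM. The $\varphi_j$ need not be continuous or computable.

Definition 1 covers all composition rules of [1, Sec. II]. This is immediate for sums, minima, maxima, products of nonnegative functions, and nondecreasing compositions, once terms are combined two at a time. A nonincreasing composition is a nondecreasing function of $-g(y,x)$. The functions $-g_j(y,x)$ form a scheme with the operations $(a,b)\mapsto-\varphi_j(-a,-b)$, so allowing this rule at most doubles the size.

**Definition 2.** An *$\eta$-certificate* for (P) is a family of boxes $\mathcal M\subseteq\mathcal M_0$ that cover $[\mathbf 0,P]$ and satisfy $F(\mathcal M)\le\max_{[\mathbf 0,P]}f+\eta$. Let $T_F(P,\eta)$ be the least number of boxes in an $\eta$-certificate.

**Proposition 1.** Run [1, Algorithm 1] on (P) with any selection rule, any axis-parallel subdivision into two boxes, and any method of finding incumbents. The MM reduction of [1, Sec. III-B] may be used. If the algorithm stops after $k$ iterations, then $T_F(P,\eta)\le(4n+1)k+1$.

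*Proof:* Incumbent values never exceed the optimum. At most $k+1$ boxes are discarded or remain at termination, and their bounds exceed the final incumbent value by at most $\eta$. One reduction removes at most $2n$ slabs from a box. By the definition of the reduction and the continuity of $F$, the bound of each closed slab is at most the current incumbent value. There are two reductions per iteration. Together, these boxes and slabs form an $\eta$-certificate. ∎

## III. A Lower Bound for (P)

Fix an integer $\ell\ge1$ and set
$$m=72\ell,\qquad n=2m=144\ell,\qquad D=48\ell+1 .$$
With $\vartheta_i=2\pi i/m$, let $A\in\mathbb R^{D\times m}$ have the columns
$$(1,\ \cos\vartheta_i,\ \sin\vartheta_i,\ \dots,\ \cos(24\ell\vartheta_i),\ \sin(24\ell\vartheta_i))^{\mathrm T},\qquad i\in[m].$$
Its row space consists of the sampled trigonometric polynomials of degree at most $24\ell$. Divide $[m]$ into the $36\ell$ pairs $\{2i-1,2i\}$, and let $\mathcal J$ be the family of all unions of $12\ell$ pairs. We need two properties.

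**(A1)** *Arbitrary values on at most $24\ell-1$ coordinates extend to a vector in $V=\ker A$.* A nonzero trigonometric polynomial of degree at most $24\ell$ has at most $48\ell$ zeros per period. Hence any $D$ columns of $A$ are independent, and $m-D=24\ell-1$.

**(A2)** *For each $J\in\mathcal J$, some vector $w^J=A^{\mathrm T}v^J$ is positive on $J$ and zero elsewhere.* To obtain it, sample the product of the factors $\cos(\pi/m)-\cos(\vartheta-\bar\vartheta)$, where $\bar\vartheta$ runs over the angular midpoints of the $24\ell$ pairs outside $J$.

Write $x=(p,q)$ with $p,q\in\mathbb R^m$. For $\mu\in(0,1)$, define the residual $\rho(x)=A(p+q-2\mu\mathbf 1)$. We consider objectives for which there are constants $\mu$, $f^\star$, and $\kappa,\theta>0$ such that, on $\mathcal M_0$,
$$f(x)=f^\star\ \text{ if }\rho(x)=\mathbf 0,\qquad f(x)\le f^\star-\kappa\|\rho(x)\|_\infty^\theta .\tag{1}$$

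The main tool is the following proposition, proved in Section III-B. It says that a scheme can separate certain boxes from a subspace only if the box fixes all coordinates in one of $S$ prescribed sets.

**Proposition 2.** Let $t,S\ge1$ and $m\ge4t$. Let $V\subseteq\mathbb R^m$ be a subspace whose projection onto any $4t$ coordinates is surjective. Then there are finite sets
$$X\subseteq V,\qquad Y\subseteq\{\xi-\nu\mathbf 1:\xi\in V,\ \nu\ge1\}$$
with the following property.

Let $[-R,R]^m\supseteq X\cup Y$, and let $G$ be computed by a scheme of size $S$ on this cube. Then there are $\hat u\in Y$ and sets $K_1,\dots,K_S\subseteq[m]$ of cardinality $t+1$ such that
$$G(\mathcal B)\ge\min_{u\in X}G(u),\qquad \mathcal B=\{u\in[-R,R]^m:u_\Lambda=\hat u_\Lambda\},\tag{2}$$
for every $\Lambda\subseteq[m]$ that contains none of the sets $K_j$.

**Theorem 1.** Let $f$ satisfy (1). There are $C,\eta_0>0$, depending only on $f$, such that the following holds. If an MMP representation $F$ of $f$ is computed by a scheme of size at most $2^{n/144}$, then
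$$\sup_{P\in\mathcal M_0}T_F(P,\eta)\ge C\,\eta^{-n/(144\theta)}\qquad\text{for all }0<\eta\le\eta_0 .$$

*Proof:* Pad the scheme to size $S=2^\ell$. By (A1), Proposition 2 applies to $V=\ker A$ with $t=6\ell-1$. Fix the resulting sets $X,Y$ and a suitable $R$. These do not depend on $F$. Set
$$\zeta=\tfrac13\min\{\mu,1-\mu\},\qquad \kappa_1=\min_{J\in\mathcal J}\frac{\mathbf 1^{\mathrm T}w^J}{\|v^J\|_1}>0 .$$
Define $\delta$ by $\kappa(\kappa_1\delta)^\theta=2\eta$, and choose $\eta_0$ so that $\delta R\le\zeta$.

*Step 1: the budgets.* For $z\in[-\zeta,\zeta]^m$, the map
$$\Phi_z(u)=(\mu\mathbf 1-z+\delta u,\ \mu\mathbf 1+z)$$
sends $[-R,R]^m$ into $\mathcal M_0$ and satisfies $\rho(\Phi_z(u))=\delta Au$. For $J\in\mathcal J$ and $\hat u\in Y$, let $P(J,\hat u,z)$ agree with $\Phi_z(\hat u)$ in the coordinates $i$ and $m+i$ for $i\in J$, and equal $1$ elsewhere. It depends on $z$ only through $z_J$.

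The vector $w^J$ is nonnegative, supported on $J$, and orthogonal to $V$. Thus every $x\le P(J,\hat u,z)$ satisfies
$$(v^J)^{\mathrm T}\rho(x)=(w^J)^{\mathrm T}(p+q-2\mu\mathbf 1)\le\delta\,(w^J)^{\mathrm T}\hat u\le-\delta\,\mathbf 1^{\mathrm T}w^J .$$
Hence $\|\rho(x)\|_\infty\ge\kappa_1\delta$, and by (1) the optimum of (P) is at most $f^\star-2\eta$. Every box of an $\eta$-certificate for this budget therefore satisfies
$$F(\mathcal M)<f^\star .\tag{3}$$

*Step 2: a shift that avoids most box boundaries.* Suppose that every budget has a certificate with at most $T$ boxes, and fix one for each budget. Draw the entries of $z$ independently and uniformly from the multiples of $3\delta R$ in $[-\zeta,\zeta]$. There are at least $\zeta/(3\delta R)$ such multiples.

For a box $[r,s]$ in the certificate of $P(J,\hat u,z)$, call $i\in[m]\setminus J$ *close* if $\mu-z_i$ is within $\delta R$ of $r_i$ or $s_i$. Conditioned on $z_J$, the certificate is fixed. For each of its boxes, the indices are then close independently, each with probability at most $6\delta R/\zeta$. Assume that
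$$T\,|\mathcal J|\,|Y|\binom m\ell\Big(\frac{6\delta R}{\zeta}\Big)^{\ell}<1.\tag{4}$$
By the union bound, there is a $z$ such that, for all $J$ and $\hat u$, every box of the corresponding certificate has fewer than $\ell$ close indices. Fix this $z$.

*Step 3: a budget that the scheme cannot handle.* The function $G(u,u')=F(\Phi_z(u),\Phi_z(u'))$ is computed by a scheme of size $S$, because increasing affine changes of the inputs can be absorbed into the $\varphi_j$. By (1), $G(u)=f^\star$ on $X$. Let $\hat u$ and $K_1,\dots,K_S$ be given by Proposition 2.

Draw $J$ uniformly from $\mathcal J$. Each $K_j$ has $6\ell$ elements, so it contains a set $K'$ of $3\ell$ elements from distinct pairs. Any $K''\subseteq K'$ lies in $J$ with probability at most $3^{-|K''|}$. Therefore
$$\mathbb E\,4^{|K'\cap J|}=\sum_{K''\subseteq K'}3^{|K''|}\Pr[K''\subseteq J]\le2^{3\ell}.$$
If $|K_j\setminus J|<\ell$, then $|K'\cap J|\ge2\ell+1$. By Markov's inequality, this has probability at most $2^{-\ell-2}$. Since $S=2^\ell$, we can fix $J$ with $|K_j\setminus J|\ge\ell$ for all $j$.

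*Step 4: the contradiction.* The point $\Phi_z(\hat u)$ is feasible for the budget $P(J,\hat u,z)$, so it lies in a box $\mathcal M=[r,s]$ of that certificate. Let $\Lambda$ consist of $J$ and the close indices of $\mathcal M$. Then $\Lambda$ contains no $K_j$.

For $i\in[m]\setminus\Lambda$, the interval $[r_i,s_i]$ meets $[\mu-z_i-\delta R,\ \mu-z_i+\delta R]$ and has no endpoint in it. It therefore contains that interval. Hence the box $\mathcal B$ in (2) satisfies $\Phi_z(\mathcal B)\subseteq\mathcal M$, and
$$F(\mathcal M)\ge G(\mathcal B)\ge f^\star .$$
This contradicts (3), so (4) is false. Since $\delta$ is proportional to $\eta^{1/\theta}$, we obtain $T\ge C\eta^{-\ell/\theta}$. ∎

By Proposition 1, a lower bound of the same order holds for the number of iterations.

*Remark 1 (Dependence on the Budget):* The supremum over $P$ cannot be dropped. For example, $\min\{F,f^\star\}$ certifies the budget $P=\mathbf 1$ with one box. Selecting the representation from a library after seeing $P$ does not help unless the library has exponential total size, because the minimum of all its members is again computed by a scheme. ◊

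*Remark 2 (Rate of Convergence):* Repeat Step 3 with $z=\mathbf 0$ and take $\Lambda=J$. The box $\Phi_{\mathbf 0}(\mathcal B)$ has diameter $O(\delta)$, and $F$ overestimates the maximum on it by at least $\kappa(\kappa_1\delta)^\theta$. Thus the convergence order of every representation in Theorem 1 is at most $\theta$. For the examples in Section IV, this proves the upper limit of two that was expected in [1, Sec. V-A]. ◊

### A. Uniform Functions on Words

Let $\Sigma$ be a finite alphabet. A *$k$-parameter word* is a word over $\Sigma\cup\{\lambda_1,\dots,\lambda_k\}$ in which every $\lambda_i$ occurs, with the first occurrences in the order $\lambda_1,\dots,\lambda_k$. If $\Pi$ is an $L$-parameter word and $\pi$ is a word of length $L$, then $\Pi(\pi)$ is obtained by replacing each $\lambda_\tau$ in $\Pi$ by the $\tau$th symbol of $\pi$.

**Lemma 1** (Graham and Rothschild [18]). For every finite $\Sigma$, every $L\ge2$, and every finite number of colors, there is an $N$ with the following property. For each coloring of the 2-parameter words of length $N$, there is an $L$-parameter word $\Pi$ of length $N$ such that $\Pi(\pi)$ has the same color for all 2-parameter words $\pi$ of length $L$.

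Let $L\ge3$. Call $g:\Sigma^L\to\mathbb R$ *uniform* if there is a total preorder $\le$ on $\Sigma^2$ such that
$$g(\pi(a,c))\le g(\pi(b,d))\iff(a,c)\le(b,d)\tag{5}$$
for all letters $a,b,c,d$ and all 2-parameter words $\pi$ of length $L$.

A *move* $a\to b$ is an ordered pair of letters. It is *ascending* if $(a,c)\le(b,c)$ for all $c$. We say that $a\to b$ *dominates* $c\to d$, written $(a\to b)\succeq(c\to d)$, if $(a,d)\le(b,c)$. This means that making the first move at an earlier position, while undoing the second at a later position, never decreases $g$.

The next lemma is the part we need of the classification of orders on combinatorial cubes [19], [20]. We include a proof because $g$ may have ties.

**Lemma 2.** For a uniform function, the following statements hold.

1. Every move or its reverse is ascending. An ascending move dominates every move that is not ascending.
2. Domination is transitive.
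3. Any two ascending moves, equal or not, are comparable.
4. A move that dominates $c\to d$ and $d\to h$ also dominates $c\to h$.

*Proof:* Fix the last $L-3$ letters and write $[abc]$ for the value of $g$ on the word that starts with $a,b,c$. We use (5) throughout.

1) The inequality $[cac']\le[cbc']$ is equivalent both to $(c,a)\le(c,b)$ and to $(a,c')\le(b,c')$. Its truth is therefore independent of $c$ and $c'$, which gives the first claim. If $a\to b$ and $d\to c$ are ascending, then $(a,d)\le(a,c)\le(b,c)$.

2) If $(a\to b)\succeq(c\to d)\succeq(u\to v)$, then $[acv]\le[adu]\le[bcu]$. Positions 1 and 3 give $(a,v)\le(b,u)$.

3) Suppose that $a\to b$ is ascending and does not dominate $c\to d$. Then $(b,c)<(a,d)$. The pattern $\lambda_1\lambda_2\lambda_1$ gives $[bcb]<[ada]$, and $[acb]\le[bcb]$ since $a\to b$ is ascending. Positions 2 and 3 give $(c,b)<(d,a)$, so $(c\to d)\succeq(a\to b)$.

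4) If $a\to b$ dominates both moves, then $[aah]\le[abd]\le[bbc]$. The pattern $\lambda_1\lambda_1\lambda_2$ gives $(a,h)\le(b,c)$. ∎

### B. Proof of Proposition 2

Call $I\subseteq[m]$ *small* if $|I|\le2t$, and let $V_I=\{v\in V:v_I=\mathbf 0\}$. For every nonempty family $\mathcal I$ of small sets,
$$\sum_{I\in\mathcal I}V_I=V_{\bigcap\mathcal I}.\tag{6}$$
For two sets $I,I'$, take $v\in V_{I\cap I'}$. Since $|I\cup I'|\le4t$, some $v'\in V$ vanishes on $I$ and agrees with $v$ on $I'\setminus I$. Then $v-v'\in V_{I'}$. The reverse inclusion is clear, and the general case follows by induction.

*Step 1: alphabets.* For each small $I$, choose $a^I\in V$ with all entries on $I$ equal to $-1$. Let $\Sigma_S$ consist of these vectors and $\mathbf 0$. We define finite sets
$$\Sigma_S\subseteq\Sigma_{S-1}\subseteq\dots\subseteq\Sigma_0=\Sigma\subseteq V$$
recursively. Consider each nonempty family $\mathcal I$ of small sets and each pair $c,d\in\Sigma_j$ with $d-c\in V_{\bigcap\mathcal I}$. By (6), there is a path from $c$ to $d$ with $|\mathcal I|$ steps, each of which lies in $V_I$ for some $I\in\mathcal I$. Choose one such path in each case, and add all its points to $\Sigma_j$ to obtain $\Sigma_{j-1}$.

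*Step 2: a reference word.* Let $\omega=(\omega_1,\dots,\omega_L)$ consist of $S$ consecutive segments followed by the entry $\omega_L=-\mathbf 1$, which need not belong to $\Sigma$. Segment $j$ has entries in $\Sigma_{j-1}$. It contains each element of $\Sigma_{j-1}$ at least as often as there are positions after the segment. The segments can be constructed from last to first, and $L\ge3$.

For small $I$ and $0\le j\le S$, let $W(I,j)$ be the set of words $\alpha\in\Sigma^L$ such that

- $\alpha$ equals $\omega$ on segments $1,\dots,j$, and
- at every later position $\tau$, we have $\alpha_\tau\in\Sigma_j$ and $(\alpha_\tau)_I=(\omega_\tau)_I$.

This set contains $\omega^I=(\omega_1,\dots,\omega_{L-1},a^I)$. Moreover,
$$W(I,j)\subseteq W(I',j')\qquad\text{if }I\supseteq I'\text{ and }j\ge j'.\tag{7}$$

*Step 3: making the scheme uniform.* Apply Lemma 1 with the $S$-tuples of total preorders on $\Sigma^2$ as colors, and let $N$ be the resulting length. Let $X$ be the set of all sums of $N$ letters, and put
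$$Y=\{\xi-\nu\mathbf 1:\xi\in X,\ \nu\in[N]\}.$$
Nothing so far depends on the scheme.

Now let a scheme $g_1,\dots,g_S$ be given. Color a 2-parameter word $\pi$ of length $N$ by the $S$ preorders on $\Sigma^2$ obtained by evaluating each $g_j$ at the sum of the letters of $\pi(a,c)$. Let $\Pi$ be as in Lemma 1. The sum of the letters of $\Pi(\alpha)$ has the form
$$\chi(\alpha)=\xi_0+\sum_{\tau=1}^L\nu_\tau\alpha_\tau,\qquad \xi_0\in V,\quad \nu_\tau\in[N].$$
Thus $\chi(\Sigma^L)\subseteq X$, and each function $\tilde g_j(\alpha)=g_j(\chi(\alpha))$ is uniform.

Set $\hat u=\chi(\omega)$, using the same formula. Since $\mathbf 0\in\Sigma$, we have $\hat u\in Y$. Furthermore,
$$\chi(\alpha)_I=\hat u_I\qquad\text{for all }\alpha\in W(I,j).\tag{8}$$

*Step 4: one chain per operation.* Fix $j\in[S]$. We claim that every small $I$ has a subset $I^*$ with
$$\max_{W(I,j-1)}\tilde g_j\ \ge\ \max_{W(I^*,j)}\tilde g_j,\tag{9}$$
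and that these subsets form a chain under inclusion.

An *$I$-move* is a move $a\to b$ with $a,b\in\Sigma_{j-1}$ and $b-a\in V_I$. Apply Lemma 2 to $\tilde g_j$. By parts 1–3, there is an ascending $I$-move $e_I$ that dominates all $I$-moves. Define
$$I^*=\bigcap\{I'\text{ small}:e_I\succeq e_{I'}\}.$$
Then $I^*\subseteq I$. Any two moves $e_I,e_{I'}$ are comparable, and $e_I\succeq e_{I'}$ implies $I^*\subseteq I'^*$. Hence the sets $I^*$ form a chain.

Let $c,d\in\Sigma_j$ with $d-c\in V_{I^*}$. Step 1 provides a path from $c$ to $d$ in which each step is an $I'$-move for some $I'$ with $e_I\succeq e_{I'}$. Parts 2 and 4 of Lemma 2 give
$$e_I\succeq(c\to d).\tag{10}$$

Write $e_I=(a\to b)$ and take any $\alpha\in W(I^*,j)$. At each position $\tau$ after segment $j$, the letters $\omega^I_\tau$ and $\alpha_\tau$ lie in $\Sigma_j$ and agree on $I^*$. By (10), $e_I$ dominates $\omega^I_\tau\to\alpha_\tau$.

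Treat these positions one at a time. Replace $\alpha_\tau$ by $\omega^I_\tau$, and simultaneously replace a previously unused copy of $a$ in segment $j$ by $b$. Step 2 supplies enough copies. By (5), no such exchange decreases $\tilde g_j$. The final word belongs to $W(I,j-1)$, which proves (9).

If some member of the chain has more than $t$ elements, let $K_j$ consist of $t+1$ elements of the smallest such member. Otherwise choose any set $K_j$ of cardinality $t+1$. In both cases,
$$|I^*|>t\ \Longrightarrow\ K_j\subseteq I^*.\tag{11}$$

*Step 5: induction over the scheme.* Let $\Lambda$ contain no $K_j$, and let $\mathcal B$ be the box in (2). We show that for every $j$ there is a set $I_j\subseteq\Lambda$ with $|I_j|\le t$ and
$$g_j(\mathcal B)\ge g_j(\chi(\alpha))\qquad\text{for all }\alpha\in W(I_j,j).\tag{12}$$

Every input satisfies the analogous statement with $j=0$. For a constant, or an input belonging to a coordinate outside $\Lambda$, take the empty set and use $X\subseteq[-R,R]^m$. For a coordinate $i\in\Lambda$, take $\{i\}$ and use (8).

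Consider $g_j=\varphi_j(h_j,h_j')$, and let $I\subseteq\Lambda$ be the union of the sets belonging to its two operands. Then $I$ is small. By (7) and the monotonicity of $\varphi_j$, we have $g_j(\mathcal B)\ge\tilde g_j(\alpha)$ for all $\alpha\in W(I,j-1)$. By (9), inequality (12) holds with $I_j=I^*$. Since $I^*\subseteq\Lambda$ does not contain $K_j$, (11) gives $|I_j|\le t$.

Finally, $W(I_S,S)$ is nonempty and $\chi$ maps it into $X$. Thus (12) for $j=S$ implies (2). ∎

*Remark 3 (Multivariate Building Blocks):* Some restriction on operations with many arguments is necessary, since $P\mapsto\max_{[\mathbf 0,P]}f$ is itself nondecreasing. Smooth building blocks can nevertheless be admitted. Suppose that a scheme may contain, at unit cost, any MM function $h(x,y)$ that is $C^1$ near $(\mu\mathbf 1,\mu\mathbf 1)$ and whose partial derivatives there are each identically zero or nowhere zero. Then Theorem 1 still holds, with $C$ and $\eta_0$ depending on $F$.

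To see this, decrease $\zeta$ until the nonzero derivatives are bounded above and away from zero on the range of all $\Phi_z$. Let $I_h$ be the set of $i\in[m]$ for which $h$ depends on $x_i$ or $y_i$ there, and regard $h$ as composed with $\Phi_z$. If $I_h\not\subseteq\Lambda$ and $R$ is large enough, one free coordinate outweighs all others. Then $h(\mathcal B)\ge\max_Xh$, and (12) holds with the empty set. If $I_h\subseteq\Lambda$, then (12) holds with $I_h$ by (8). In this case $|I_h|\le t$, provided that we choose the set $K_j$ of this building block inside $I_h$ whenever $|I_h|>t$. ◊

## IV. Application Examples

### A. Linear Programming and Least Squares

Let $\mu=1/2$ and
$$f(x)=-\|\rho(x)\|_\infty=\min_{\|v\|_1\le1}v^{\mathrm T}\rho(x).\tag{13}$$
Then (P) is a linear program, and (1) holds with $\theta=1$. For $w=A^{\mathrm T}v$ with positive and negative parts $w^\pm\ge\mathbf 0$, define
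$$F_v(x,y)=\sum_{i=1}^m\big(w_i^+(x_i+x_{m+i})-w_i^-(y_i+y_{m+i})-w_i\big).$$
This function is computed by a scheme of size $n-1$, and $F_v(\mathcal M)$ is the maximum of $v^{\mathrm T}\rho$ on $\mathcal M$.

The natural representation of (13) is the minimum of $F_v$ over the $2D$ signed unit vectors. It has size $O(n^2)$. Since it is Lipschitz continuous, a uniform grid is an $\eta$-certificate with $O(\eta^{-n})$ boxes. With exponentially many terms, the branching almost disappears.

**Proposition 3.** The objective (13) has an MMP representation of size at most $n2^n$ with $F(\mathcal M)=\max_{\mathcal M}f$ for all boxes. For $0<\eta<1$, best-first selection with ties resolved in favor of the newest box then solves (P) in at most $n\lceil\log_2(n/\eta)\rceil$ iterations, without reduction.

*Proof:* The minimax theorem gives $\max_{\mathcal M}f=\min_{\|v\|_1\le1}F_v(\mathcal M)$. The $D+m$ hyperplanes $v_j=0$ and $(A^{\mathrm T}v)_i=0$ cut the unit $\ell_1$-ball into polytopes on which $F_v$ is linear in $v$. These polytopes have at most $1+2\binom{D+m}{D-1}\le2^n$ vertices in total. Let $F$ be the minimum of $F_v$ over these vertices.

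With this bound, the algorithm follows a nested sequence of boxes that contain a maximizer. After the stated number of bisections, all sides have length at most $\eta/n$. Since $f$ is $n$-Lipschitz in the maximum norm, the incumbent is then $\eta$-optimal. No bound exceeds the optimum, so the termination test on the remaining boxes succeeds. ∎

Thus, for every size limit between that of the natural representation and $2^{n/144}$, the best possible exponent of $1/\eta$ is $\Theta(n)$. At size $n2^n$, it is zero.

The least-squares objective $f=-\|\rho\|_2^2$ satisfies (1) with $\theta=2$. Every representation of size at most $2^{n/144}$ therefore needs $\Omega(\eta^{-n/288})$ iterations in the worst case.

### B. Energy Efficiency Optimization

Consider an uplink with successive decoding in which $n$ users spread their powers $x=(p,q)$ evenly over $D$ subcarriers. Users $i$ and $m+i$ have the same channel with $H=24\ell+1$ taps. Their gain on subcarrier $j\in[D]$ is
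$$\beta_{ji}=\frac1H\Big|\sum_{k=0}^{H-1}\mathrm e^{\mathrm ik(\vartheta_i-2\pi j/D)}\Big|^2=\sum_{|k|<H}\Big(1-\frac{|k|}H\Big)\mathrm e^{\mathrm ik(\vartheta_i-2\pi j/D)}.$$
Let $B=(\beta_{ji})$ and $b=B(p+q)$. With unit noise power, unit circuit power, and ideal amplifiers, the global energy efficiency (cf. [1, Sec. IV-B]) is
$$f(x)=\frac{\frac1D\sum_{j=1}^D\ln(1+b_j)}{1+\mathbf 1^{\mathrm T}x}.\tag{14}$$
This is a concave function divided by an affine one, so (P) is a standard concave fractional program. Evaluating the numerator at $x$ and the denominator at $y$ gives a representation of size $O(n^2)$.

**Corollary 1.** For every MMP representation of (14) of size at most $2^{n/144}$, the worst-case number of iterations over the power budgets is $\Omega(\eta^{-n/288})$.

*Proof:* The $D$ frequencies $|k|<H$ are distinct modulo $D$ and have nonzero weights. Hence $B=QA$ with $Q$ invertible. Every column of $B$ sums to $D$ and every row sums to $m$. Thus the mean $\bar b$ of the $b_j$ equals $\mathbf 1^{\mathrm T}x$, and for $\mu=(\mathrm e-1)/n$,
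$$b-(\mathrm e-1)\mathbf 1=Q\rho(x).$$
By strong concavity of the logarithm on compact intervals, the numerator of (14) is at most $\ln(1+\bar b)-\kappa'\|b-\bar b\mathbf 1\|_2^2$ for some $\kappa'>0$. On $[0,n]$, the function $\ln(1+\bar b)/(1+\bar b)$ has its unique maximum $1/\mathrm e$ at $\bar b=\mathrm e-1$, and this maximum is nondegenerate. Combining these facts gives
$$f(x)\le1/\mathrm e-\kappa''\|Q\rho(x)\|_2^2$$
for some $\kappa''>0$, with equality if $\rho(x)=\mathbf 0$. Hence (1) holds with $\theta=2$, and Theorem 1 and Proposition 1 apply. ∎

## V. Discussion

A better MMP representation can bring large practical gains, as [1] demonstrates. For the objectives above, however, the exponent of $1/\eta$ stays proportional to the dimension until the representation has exponential size.

The obstacle lies in the composition rules. For (13), the exact bound is an MM function that linear programming evaluates efficiently on every box. It cannot be assembled from few monotonic operations, and branching compensates for this only at a cost of $\eta^{-\Omega(n)}$. A solver that is to be fast on such problems must use more than a fixed formula of this kind, for instance a convex subproblem in its bounding or reduction step.

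### A. Scope of the Result and Open Questions

The constant $144$ has not been optimized. The constant $C$ comes from Lemma 1 and is extremely small. Theorem 1 therefore determines the growth as $\eta\to0$ and makes no prediction for the tolerances used in simulations. It would be useful to know whether the same exponents hold when $1/\eta$ is polynomial in $n$.

The hard budgets depend on $\eta$, and the proof uses objectives whose maximizers fill part of an affine subspace. It does not cover the sum rate with interference treated as noise in [1, Sec. IV-A]. The corresponding trade-off for that objective remains open.

## References

[1] B. Matthiesen, C. Hellings, E. A. Jorswieck, and W. Utschick, "Mixed monotonic programming for fast global optimization," *IEEE Trans. Signal Process.*, vol. 68, 2020; arXiv:1910.07853.

[2] H. Tuy, "Monotonic optimization: Problems and solution approaches," *SIAM J. Optim.*, vol. 11, no. 2, 2000.

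[3] L. Yang and N. Ozay, "Tight decomposition functions for mixed monotonicity," in *Proc. IEEE Conf. Decis. Control*, 2019.

[4] M. Abate, M. Dutreix, and S. Coogan, "Tight decomposition functions for continuous-time mixed-monotone systems with disturbances," arXiv:2003.07975, 2020.

[5] K. Du and R. B. Kearfott, "The cluster problem in multivariate global optimization," *J. Global Optim.*, vol. 5, 1994.

[6] A. Wechsung, S. D. Schaber, and P. I. Barton, "The cluster problem revisited," *J. Global Optim.*, vol. 58, 2014.

[7] Y. Zha, M. E. Villanueva, B. Houska, and B. Chachuat, "Relaxation via separable estimators: Arithmetic and implementation," arXiv:2605.10854, 2026.

[8] A. Rashwan, "Refined outer-approximation algorithms for monotonic optimisation," arXiv:2608.13694, 2026.

[9] S. S. Dey, Y. Dubey, and M. Molinaro, "Lower bounds on the size of general branch-and-bound trees," arXiv:2103.09807, 2021.

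[10] M. Gläser and M. E. Pfetsch, "Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2024.

[11] M. Mirman, M. Baader, and M. Vechev, "The fundamental limits of interval arithmetic for neural networks," arXiv:2112.05235, 2021.

[12] P. Pudlák, "Lower bounds for resolution and cutting plane proofs and monotone computations," *J. Symbolic Logic*, vol. 62, no. 3, 1997.

[13] A. Haken and S. A. Cook, "An exponential lower bound for the size of monotone real circuits," *J. Comput. Syst. Sci.*, vol. 58, no. 2, 1999.

[14] A. Garg, M. Göös, P. Kamath, and D. Sokolov, "Monotone circuit lower bounds from resolution," *Theory Comput.*, vol. 16, 2020.

[15] C. Bessiere, G. Katsirelos, N. Narodytska, and T. Walsh, "Circuit complexity and decompositions of global constraints," in *Proc. Int. Joint Conf. Artif. Intell.*, 2009.

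[16] C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov, and K. Sreenivasaiah, "On the complexity of hazard-free circuits," *J. ACM*, vol. 66, no. 4, 2019.

[17] M. Göös, P. Kamath, R. Robere, and D. Sokolov, "Adventures in monotone complexity and TFNP," in *Proc. Innov. Theor. Comput. Sci.*, 2019.

[18] R. L. Graham and B. L. Rothschild, "Ramsey's theorem for $n$-parameter sets," *Trans. Amer. Math. Soc.*, vol. 159, 1971.

[19] J. Nešetřil, H. J. Prömel, V. Rödl, and B. Voigt, "Canonizing ordering theorems for Hales Jewett structures," *J. Combin. Theory Ser. A*, vol. 40, 1985.

[20] B. Bukh and A. Sevekari, "Linear orderings of combinatorial cubes," arXiv preprint, 2019.
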